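# How barriers open at the dynamical transition of spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Franz–Parisi potential develops a metastable minimum when the temperature $T'$ of the reference configuration falls below the dynamical temperature $T_D$. We ask with which power of $t=T_D/T'-1$ the barrier around this minimum opens, and whether the energy landscape obeys the same power. In the pure spherical $p$-spin model, $p\ge3$, the barrier of the potential opens as $t^{5/4}$ at every temperature $0\le T\le T_D$ of the constrained system. In mixed models with no quadratic term and with $(f'')^{-1/2}$ convex, $f$ being the covariance, it opens as $t^{3/2}$ at $T=T'$. Its amplitude there exceeds the replica symmetric one by a factor depending only on the mode-coupling exponent parameter. We then show that in the pure model at $T=0$ the potential gives the wrong exponent. For every $\epsilon>0$ and small $t$, any continuous path from the minimum to zero overlap with the reference must raise the energy per spin by at least $t^{6/5+\epsilon}$.

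## 1 Introduction

In mean field glasses, relaxation below the dynamical temperature is activated. The times involved are exponential in the number $N$ of spins, and most of what is known about them comes from static constructions.

The basic construction is the potential $V(q)$ of Franz and Parisi [1]. It is the free energy cost of holding a system at temperature $T$ at overlap $q$ with a reference configuration drawn at equilibrium at temperature $T'$. At $T'=T_D$ the potential has a horizontal inflection. At lower $T'$ the inflection splits into a maximum and a minimum. Their difference $B$ was proposed in [1] as the barrier that fixes the lifetime of the state, $e^{NB/T}$.

It is then natural to ask how fast this barrier opens. An ordinary inflection is a spinodal, and would give $B\propto t^{3/2}$ with $t=T_D/T'-1$. We find that this fails in the most studied model, and that the corrected exponent is still not that of the landscape.

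In the following statements $N\to\infty$ is taken first and $t\downarrow0$ afterwards. The normalizations, the plateau overlap $q_D$ and the exponent parameter $\lambda$ are defined in section 2.

**(I)** *In the pure $p$-spin model with $p\ge3$, uniformly in $0\le T\le T_D$,*
$$
B\sim\frac85\sqrt{\frac{3}{p(p-2)}}\;r_c^{p/2}\,(q_Dt)^{5/4},
$$
*where $r_c$ is the largest root of $(1-r)r^{(p-2)/2}=T$.*

**(II)** *In every mixed model of the class of section 2 one has $1/2<\lambda<1$, and at $T=T'$*
$$
B\sim\frac12\left(1+\sqrt{\frac{\lambda}{2\lambda-1}}\right)\cdot\frac{2T_D}{3}\,\frac{(2q_Dt)^{3/2}}{\sqrt{1-\lambda}} .
$$

The factor after the dot is the replica symmetric barrier. The first factor diverges at $\lambda=1/2$, which is the value taken by the pure models.

At $T=0$ the minimum of the potential corresponds to a local minimum of the energy. Let $W$ be the least increase of energy per spin along a continuous path from this point to zero overlap with the reference. Such a path crosses every intermediate overlap, so $W\ge B-o(1)$.

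**(III)** *In the pure $p$-spin model with $p\ge3$, for every $\epsilon>0$ and all small enough $t$, with probability tending to one,*
$$
t^{6/5+\epsilon}\le W\le(1+\epsilon)\,q_Dt/p .
$$

Thus $W/B$ diverges at the transition. The lower bound is the main result of the paper, while the upper bound follows directly from a construction of Subag [2]. We deduce a corresponding bound on Langevin lifetimes for $T\le t^2$. We do not determine the exact exponent of $W$, nor the lifetime at $T=T'$.

Replica symmetry breaking near the maximum of $V$ was found by Barrat, Franz and Parisi [3], who solved the equations numerically. Cavagna, Giardina and Parisi [4] fitted an exponent close to $1/4$ for the distance between neighbouring states at $p=3$. The same scale appears below as the width of the barrier. The closest work to (III) is that of Ros, Biroli and Cammarota [5]. They observed, for $p=3$, that the top of the zero temperature potential consists of energy minima, and stressed that $B$ only bounds the decorrelation barrier from below. Transition rates were studied numerically in [6]. The rigorous bottleneck arguments of [7, 8] use bands of fixed overlap, and so do not see beyond the potential. We know of no earlier derivation of (I) or (II), and of no bound separating the exponents of $W$ and $B$.

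The proof of (III) uses Guerra's interpolation for coupled copies [9, 10]. The idea of forbidding a tree of overlaps, in order to reach the threshold energy, is due to Huang and Sellke [11]. Their trees are built from correlated samples of the disorder. Here the tree must be extracted from a single unknown path, and part of the work is to show that its overlaps are forced.

The paper is organized as follows. Section 2 describes the models and collects known facts. Section 3 gives an exact expression for the slope of the potential, from which we derive (I) and (II) in section 4. Section 5 treats paths and dynamics and proves (III). We end with some open points.

## 2 The Model

We place the spins on the unit sphere of $\mathbb R^N$ and write $h=-H/N$, so that the Boltzmann weight is $e^{N\beta h}$. The function $h$ is a centered Gaussian polynomial with
$$
\mathbb E\,h(\sigma)h(\sigma')=f(\sigma\cdot\sigma')/N .
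$$
Throughout, $f$ is a polynomial with nonnegative coefficients whose terms all have degree at least three, and
$$
\phi=(f'')^{-1/2}\quad\text{is convex on }(0,1].
$$
This is the class of [1], without a quadratic term. Since $\phi$ is analytic and unbounded at $0$, it is strictly convex.

The *pure* model is normalized as $f(q)=q^p/(p(p-1))$. With $\nu=(p-2)/2$ it has $\phi(r)=r^{-\nu}$. A model is *mixed* if $f$ has at least two terms. "With high probability" means with probability tending to one as $N\to\infty$.

### 2.1 The dynamical temperature

Define
$$
b(m)=\sqrt{\frac{m}{(1-m)f'(m)}},\qquad \beta_D=\min_{0<m<1}b(m)=b(q_D),
$$
$$
\chi=1-q_D,\qquad \lambda=\frac{\chi f'''(q_D)}{2f''(q_D)} .
$$
The number $\lambda$ is the exponent parameter of mode-coupling theory [12].

The function $\psi(m)=\beta_D^2f'(m)-m/(1-m)$ is nonpositive and vanishes at $0$ and at $q_D$. Its derivative has the sign of the strictly concave function $\beta_D(1-m)-\phi(m)$, which has at most two zeros. By Rolle's theorem one zero lies in $(0,q_D)$. Hence $q_D$ is unique, is the larger zero, and is simple. This gives $\phi(q_D)=\beta_D\chi$, $\lambda<1$ and $\psi''(q_D)=-2(1-\lambda)/\chi^3$. Therefore
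$$
\frac{b(m)}{\beta_D}=1+\frac{(1-\lambda)(m-q_D)^2}{2q_D\chi^2}+O(|m-q_D|^3).\tag{1}
$$
The same relations give
$$
\frac{d^2}{dy^2}\log f'(e^y)\Big|_{y=\log q_D}=\frac{(2\lambda-1)q_D}{\chi^2}.\tag{2}
$$
The left side is the variance of the degree under the weights given by the terms of $f'(q_D)$. So $\lambda=1/2$ in the pure model and $\lambda>1/2$ in a mixed one. In the pure model $q_D=(p-2)/(p-1)$ and $\beta_D=(p-1)q_D^{-\nu}$.

The free energy equals its annealed value when $\beta^2f(q)+q+\log(1-q)<0$ on $(0,1)$ [10, 13]. At $\beta_D$ the derivative of this expression is $\psi$. The condition therefore holds at $\beta_D$, and also at $\beta'=\beta_D(1+t)$ for small $t$. We always take $t$ that small.

### 2.2 The landscape of the pure model

We need three facts about the pure model. The first is that the derivatives of $h$ up to order three are bounded on bounded sets, outside an event of exponentially small probability [2, Lemma 11].

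The second concerns the neighbourhood of a point. For a unit vector $n$ and $w\perp n$, set
$$
X_n(w)=h(n+w)-h(n)-\nabla h(n)\cdot w .
$$
This field is independent of $h(n)$ and $\nabla h(n)$. Its covariance is $\zeta(w\cdot w')/N$, where
$$
\zeta(u)=f(1+u)-f(1)-f'(1)u,\qquad \alpha(u):=\sqrt{\zeta''(u)}=(1+u)^\nu .
$$
Write $E=(g+1/g)/p$ with $0<g<1$. The mean number of critical points with $h\approx E$ grows at the exponential rate [14]
$$
\Theta(E)=\tfrac12+\tfrac12\log(p-1)+\tfrac12g^2-\log g-\tfrac12p(p-1)E^2 .
$$
Let $\mathcal B$ be a rotation invariant set of fields with $\mathbb P(X_n\in\mathcal B)\le e^{-cN}$. Then
$$
\mathbb E\,\#\{n\text{ critical}:\ |h(n)-E|<\delta,\ X_n\in\mathcal B\}\le e^{N(\Theta(E)-c/2+o_\delta(1))}.\tag{3}
$$
To see this, insert the indicator of $\mathcal B$ in the Kac–Rice formula and apply the Cauchy–Schwarz inequality. The second moment of the shifted GOE determinant has twice the exponential rate of its first absolute moment [15].

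The third fact concerns the threshold energy, $h=2/p$. By [2, Lemma 3], with high probability, at every $x$ in a given ball the Hessian on $x^\perp$ has a positive fraction of its eigenvalues above $2\sqrt{f''(|x|^2)}-\epsilon$. One can therefore take small steps in such directions, each orthogonal to the gradient and to finitely many prescribed vectors.

Fix $R$, $\eta>0$ and an integer $d$. Taylor's formula then gives the following *extension property*, with high probability. For every $x$ with $1\le|x|^2\le R$ and every subspace $U$ of dimension at most $d$, there is a continuous path $x(r)$, $|x|^2\le r\le R$, starting at $x$, such that
$$
x(r)-x\perp x,\,U,\qquad |x(r)|^2=r,\qquad h(x(r))-\tfrac2pr^{p/2}\ge h(x)-\tfrac2p|x|^p-\eta .\tag{4}
$$

## 3 The Method

Let $s$ be drawn from the Gibbs measure at $T'$. In the *planted* model, $s$ is instead uniform and $h(\sigma)$ is shifted by $\beta'f(s\cdot\sigma)$. The likelihood ratio of the two joint laws is $Z/\mathbb EZ$, which is $e^{o(N)}$ with high probability. Hence an event that is exponentially unlikely in the planted model has vanishing probability in the original one [8].

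In the planted model, the slice $\sigma\cdot s=q$ is a spherical spin glass in a field. Its free energy concentrates exponentially. It is given by the Crisanti–Sommers formula [16, 10, 13], or by its limit at $T=0$ [17, 18]. Thus $V(q)=\Phi(0)-\Phi(q)$, where
$$
\Phi(q)=\beta'f(q)+\frac T2\log(1-q^2)+\frac12\min_L\left\{f'(q^2)L(q^2)+\int_{q^2}^1\Big(f''L+\frac1L-\frac{T}{1-r}\Big)dr\right\}.\tag{5}
$$
For $T>0$ the minimum is over functions $L(r)=\beta\int_r^1\mu([q^2,y])\,dy$, with $\mu$ a probability measure on $[q^2,1)$. For $T=0$ it is over all positive, concave, nonincreasing functions. The barrier is the largest drop of the potential,
$$
B=\sup_{0\le q\le q'<1}\big(V(q)-V(q')\big).
$$

The functional in (5) is strictly convex. To state its optimality conditions, put
$$
G(r)=f'(r)-\int_{q^2}^rL^{-2}.
$$
Let $S$ be the support of $\mu$. At $T=0$, let $S$ be the support of $-L''$ together with the point $1$, where $L$ is continued as a constant to the left of $q^2$. Then $L$ is optimal if and only if every point of $S$ maximizes $r\mapsto\int_{q^2}^rG$ and, at $T=0$, $G(1)=0$ [10, 17]. For $q>0$ we have $G(q^2)>0$, so $G=0$ and $G'\le0$ on $S$.

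Now $G'$ has the sign of the strictly concave function $L-\phi$. If $r_0<r_1$ belong to $S$, then $G(r_0)=G(r_1)=\int_{r_0}^{r_1}G=0$. This forces two zeros of $G'$ strictly between them. Hence $S$ has at most two points, and when it has two, $G'<0$ at both.

We write $S=\{r_0,r_1\}$ with $r_0\le r_1$, and $D=r_1-r_0$. The function $L$ equals a constant $L_0$ up to $r_0$ and is linear on $[r_0,r_1]$. Its value $L_1$ at $r_1$ satisfies
$$
TL_1=1-r_1 .\tag{6}
$$
By uniqueness of the minimizer, $L_0$ is continuous in $(q,T)$.

Differentiating (5) at fixed $L$ gives $V'(q)=q/L_0-\beta'f'(q)$. The equation $G(r_0)=0$ reads
$$
q^2=r_0-L_0^2f'(r_0).\tag{7}
$$
Introducing $m=q^2/r_0$ and eliminating $L_0$, we obtain
$$
V'(q)=f'(q)\big(\hat\beta(q)-\beta'\big),\qquad \hat\beta(q)=b(m)\,\frac{\sqrt{f'(m)f'(r_0)}}{f'(q)} .\tag{8}
$$
Since $q=\sqrt{mr_0}$, the last fraction is at least one, by the Cauchy–Schwarz inequality. It is identically one in the pure model. In a mixed model it equals one only if $m=r_0$. Thus $\hat\beta\ge\beta_D$, and the barrier is determined by the way $\hat\beta$ touches this value.

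## 4 The potential near the dynamical transition

For $T\le T_D$, let $r_c$ be the largest root of $T\phi(r)=1-r$. It is a simple root. Define
$$
q_c^2=r_c-\frac{f'(r_c)}{f''(r_c)},\qquad g_0=\frac{L_0}{\phi(r_0)}\le1 .
$$
In the pure model $q_c^2=q_Dr_c$, and (7) gives
$$
g_0^2=(p-1)(1-m).\tag{9}
$$
In a mixed model at $T=T'$, both $r_c$ and $q_c$ equal $q_D+O(t)$.

### 4.1 Location of the contact

Consider a sequence along which $\hat\beta(q)\to\beta_D$ and $T$ converges, to $T_D$ in the mixed case. We claim that $r_0,r_1\to r_c$ and $q\to q_c$.

Concavity gives $L(r)\ge L_0(1-r)$. Comparing with the trial function $\min(1,\beta(1-r))$ in (5), we find $L_0f(1)\le f'(1)+1$. Since $L_0=q/(\hat\beta f'(q))$, the overlap $q$ stays away from zero.

By (8), $m\to q_D$. In the pure model (9) then gives $g_0\to1$. In a mixed model (8) also forces $r_0\to q_D$. Then $L_0\to\beta_D\chi=\phi(q_D)$, and again $g_0\to1$.

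When $D>0$ we have $D/(L_0L_1)=f'(r_1)-f'(r_0)$, so $L_1$ stays away from zero. If $D$ had a positive limit, we would obtain a two-point solution with $G'(r_0)=0$, which was excluded above. Hence $D\to0$, and the same relation gives $L_1/L_0\to1$.

By (6), the common limit of $r_0$ and $r_1$ is a root of $T\phi(r)=1-r$. At the smaller root, $G$ would increase from zero up to the larger one, contradicting the maximality of $\int G$. The limit is therefore $r_c$, and (7) gives $q\to q_c$.

Conversely, at $q=q_c$ the solution with $S=\{r_c\}$ has $G'\le0$ everywhere, so it is optimal. It has $\hat\beta=\beta_D$ in the pure model, and in a mixed model at $T=T_D$. By continuity, the expansions that follow apply throughout a neighbourhood of $q_c$. Outside this neighbourhood $V'>0$ for small $t$.

### 4.2 The two sides of the contact

*One point.* Suppose $D=0$. Equation (6) and $g_0\le1$ give $0\le r_0-r_c\le C(1-g_0)$. By (7),
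$$
0\le q-q_c\le C(1-g_0).\tag{10}
$$

*Two points.* Suppose $D>0$. On $[r_0,r_1]$ the function $L-\phi$ has two zeros and second derivative $-\phi''$, so it is $O(D^2)$. The function $G'$ is orthogonal to $1$ and to $r$ on this interval. It equals $L-\phi$ times a weight which is constant up to a factor $1+O(D)$. These conditions give
$$
L(r)-\phi(r)=-\frac{\phi''(r_0)}2\Big(\big(r-\tfrac{r_0+r_1}2\big)^2-\frac{D^2}{12}\Big)+O(D^3).
$$
Using (6) and (7) we obtain
$$
1-g_0=\frac{\phi''(r_0)}{12\,\phi(r_0)}D^2+O(D^3),\qquad r_1=r_c+O(D^2),\tag{11}
$$
$$
q^2=q_c^2-\frac{f'f'''}{f''^2}(r_c)\,D+O(D^2).\tag{12}
$$
So the solution has one point to the right of $q_c$ and two points to its left.

### 4.3 Mixed models

Let $T=T'$ and $z=q-q_D$. From (1), (2) and (8), to second order,
$$
\frac{\hat\beta}{\beta_D}-1\simeq\frac{(1-\lambda)(m-q_D)^2+(2\lambda-1)(r_0-q)^2}{2q_D\chi^2},\qquad m-q_D\simeq2z-(r_0-q_D).
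$$
To the right of $q_c$, (6) and (7) give
$$
q^2=r_0^2-(1-r_0)^2\Big(\beta^2f'(r_0)-\frac{r_0}{1-r_0}\Big),
$$
so $r_0=q+O(z^2+t)$. To the left, $f'f'''/f''^2=2\lambda q_D+O(t)$ at $r_c$. Then (11) and (12) give $r_0-q_D=z/\lambda+O(z^2+t)$. Substituting,
$$
\frac{\hat\beta}{\beta_D}-1=\frac{(1-\lambda)\,\kappa_\pm z^2}{2q_D\chi^2}+O(|z|^3+t|z|+t^2),\qquad \kappa_+=1,\quad\kappa_-=\frac{2\lambda-1}{\lambda},
$$
where $\pm$ is the sign of $z$.

We integrate (8) over the window where $\hat\beta<\beta_D(1+t)$, using $\beta_Df'(q_D)=q_DT_D/\chi$. This proves (II). The replica symmetric computation continues the one-point solution to the left, and thus replaces $\kappa_-$ by $1$.

### 4.4 The pure model

Here $\kappa_-$ vanishes and we need the next order. By (1), (8) and (9),
$$
\hat\beta/\beta_D-1\sim(1-g_0)^2/q_D .
$$
To the right of $q_c$, (10) shows that the window has width $O(t^{1/2})$. It contributes $O(t^{3/2})$ to $B$.

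To the left, put $u=2(q_c-q)/q_c$. By (12), $u\sim D/r_c$. By (11), $1-g_0\sim p(p-2)u^2/48$. The contact is therefore quartic:
$$
\frac{\hat\beta}{\beta_D}-1\sim t\,\Big(\frac u{u_*}\Big)^4,\qquad u_*=\sqrt{\frac{48}{p(p-2)}}\;(q_Dt)^{1/4}.
$$
Since $\beta_Dq_cf'(q_c)=q_Dr_c^{p/2}$, integrating (8) gives $B\sim\frac25q_Dr_c^{p/2}\,t\,u_*$. All the estimates are uniform in $T\le T_D$, and this proves (I).

The minimum lies at distance of order $t^{1/2}$ from $q_c$, while the maximum lies much further away, at distance of order $t^{1/4}$.

## 5 Paths and dynamics

From now on the model is pure. The constants $c$ and $C$ depend only on $p$.

### 5.1 The minimum and its surroundings

Let $T=0$ and $q\ge q_c=\sqrt{q_D}$. The optimal $L$ is then constant, and
$$
\Phi(q)=\beta'f(q)+\sqrt{(1-q^2)/(p-1)} .
$$
The only maximum of $\Phi$ on $[q_c,1]$ is at $q=\sqrt{m_+}$, where $m_+>q_D$ solves $b(m_+)=\beta'$. With $g^2=(p-1)(1-m_+)$, its value is $E=(g+1/g)/p$. By (1), its distance from the threshold is
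$$
\tau:=E-2/p\sim q_Dt/p .
$$
Let $n=n(s)$ maximize $h$ on the cap $\sigma\cdot s\ge q_c$. With high probability $n$ is a local maximum of $h$, with $n\cdot s\to\sqrt{m_+}$ and $h(n)\to E$. The barrier in (III) is
$$
W=\inf_\gamma\ \max_{\sigma\in\gamma}\big(h(n)-h(\sigma)\big),
$$
the infimum being over continuous paths on the sphere from $n$ to $\{\sigma\cdot s=0\}$.

For the upper bound, apply (4) with $x=n$ and $s\in U$. Along the path $x(r)/\sqrt r$ we have $h\ge2/p-\eta$, and the final overlap with $s$ is at most $R^{-1/2}$. A geodesic of length $O(R^{-1/2})$ completes the path. Hence $W\le\tau+o(1)$.

For the lower bound we need to know that the surroundings of $n(s)$ are typical.

*If $\mathcal B$ is rotation invariant and $X_n\in\mathcal B$ has exponentially small probability for a fixed $n$, then $X_{n(s)}\notin\mathcal B$ with high probability.*

To prove this, take $T=T'$ in (5), with the trial measure $\mu=\delta_q$. This gives
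$$
-\beta'V(q)\le\tfrac12\big(\beta'^2f(q)+q+\log(1-q)\big).
$$
The right side decreases for $q>m_+$. At $q=m_+$ it equals $-\Theta(E)$, as one checks using $\beta'^2f(m_+)=m_+^2/(p(1-m_+))$.

Call $s$ *regular* if the following hold:

- $n(s)$ is a critical point;
- $|n(s)\cdot s-\sqrt{m_+}|<\delta$ and $|h(n(s))-E|<\delta$;
- the cap $\{\sigma\cdot s\ge m_+-3\delta\}$ has Gibbs mass at most $e^{-N(\Theta(E)-o_\delta(1))}$.

The reference is regular with high probability.

Let $A_n$ be the set of regular $s$ with $n(s)=n$. Two independent Gibbs samples from $A_n$ have mean overlap at least $m_+-2\delta$. Their overlap therefore exceeds $m_+-3\delta$ with probability at least $\delta$. So the cap around some $s\in A_n$ contains a fraction $\delta$ of the mass of $A_n$. It follows that $A_n$ has mass at most $\delta^{-1}e^{-N(\Theta(E)-o_\delta(1))}$. Summing over the points counted in (3), with $\delta$ small, proves the claim.

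We now write $X=X_n$, and measure energies relative to the threshold:
$$
\Psi(w)=X(w)-\int_0^{|w|^2}\alpha .
$$
At a critical point $n$ this is
$$
\Psi(w)=\Big[h(n+w)-\tfrac2p|n+w|^p\Big]-\Big[h(n)-\tfrac2p\Big].\tag{13}
$$
By (4), any $w$ can be lengthened in new orthogonal directions with an arbitrarily small loss in $\Psi$.

On the sphere $|w|^2=\ell$ the maximum of $\Psi$ is of order $\ell^5$. Balancing this gain against the loss $\tau\ell$ produces the exponent $5/4$. We shall show that points which can be reached along a good path gain much less.

### 5.2 A bound for ladders

Fix $0<\epsilon<1/4$ and a small $\ell$. Put $J=\lceil\ell^{-1/4+\epsilon}\rceil$ and $\Delta=\ell/J$.

A *ladder* is a family of vectors $v_1,\dots,v_M\perp n$ with
$$
|v_i|^2=\rho,\qquad v_i\cdot v_j=s_i+\delta_{ij}\quad(i<j).
$$
Here $0<s_1<\dots<s_M=\rho\le2\ell$, and $s_1$ and all the gaps $s_{i+1}-s_i$ are at least $\Delta$. The symmetric matrix $\delta$ vanishes on the diagonal and in its last row and column. We also require
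$$
\max_i\sum_j|\delta_{ij}|\le c_0\Delta\tag{14}
$$
for a small constant $c_0$. When $\delta=0$, the vector $v_i$ branches off the line of ancestors of $v_M$ at height $s_i$.

Let $Q$ be the Gram matrix of the ladder. Let $\pi$ be the same matrix with the diagonal entries replaced by $s_i$, and let $Z=\zeta'(\pi)$, taken entrywise. At $\delta=0$ both $\pi$ and $Z$ are Brownian covariances with increments at least $\Delta$. Their eigenvalues are then at least $\Delta/4$. By (14), the matrices $\pi$, $Z$ and $Q$ are positive definite.

Choose weights $a_i>0$ and a number $Y>1$. Write $a=\mathrm{diag}(a_i)$ and $\theta(u)=u\zeta'(u)-\zeta(u)$. For a symmetric matrix $\Gamma_1$ put
$$
\Gamma=\Gamma_1+Y\,\mathrm{diag}\big(a_i^2(\zeta'(\rho)-\zeta'(s_i))\big),\qquad \Gamma_0=\Gamma_1-aZa .
$$
If $\Gamma_0$ is positive definite, then the maximum over families with Gram matrix $Q$ satisfies
$$
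\mathbb E\max\sum_ia_iX(v_i)\le F,\tag{15}
$$
where
$$
2F=\mathrm{tr}\,\Gamma Q+\frac1Y\log\frac{\det\Gamma}{\det\Gamma_1}+\log\frac{\det\Gamma_1}{\det\Gamma_0}-\sum_{i,j}a_ia_j\theta(\pi_{ij})-Y\sum_ia_i^2\big(\theta(\rho)-\theta(s_i)\big).
$$

This is Guerra's bound, and we recall the proof. Take a two-level Poisson cascade $(u_\omega)$ with intensities $e^{-u}du$ and $e^{-Yu}du$. For a function $\xi_\omega$ of independent marks attached to the two levels,
$$
\mathbb E\max_\omega(u_\omega+\xi_\omega)-\mathbb E\max_\omega u_\omega=\log\mathbb E_1\big(\mathbb E_2e^{Y\xi}\big)^{1/Y}.
$$
For two leaves, let $\Pi$ equal $0$, $\pi$ or $Q$ according as they share zero, one or two levels. Let $z_\omega$ be Gaussian with covariance $N\sum a_ia_j\theta(\Pi_{ij})$. Let $g_{i,\omega}$ be Gaussian vectors whose independent coordinates have covariance $\zeta'(\Pi_{ij})$. Compare the two processes
$$
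N\sum_ia_iX(v_i)+z_\omega\qquad\text{and}\qquad\sqrt N\sum_ia_i\,g_{i,\omega}\cdot v_i .
$$
They have equal variances. The first has the larger covariances, because $\zeta(y)+\theta(y')\ge y\zeta'(y')$ by the convexity of $\zeta$ on $(-1,1)$. Slepian's inequality therefore applies after adding $u_\omega$ to both. The second process is at most
$$
\frac N2\mathrm{tr}\,\Gamma Q+\frac12\sum_{i,j}(\Gamma^{-1})_{ij}a_ia_j\,g_{i,\omega}\cdot g_{j,\omega}.
$$
Two Gaussian integrations now give (15).

Set $\mathcal F=F-(\sum_ia_i)\int_0^\rho\alpha$. Gaussian concentration turns (15) into the bound $\sum a_i\Psi(v_i)\le\mathcal F+\ell^7$, outside an event of exponentially small probability. The maximum is continuous in $Q$, by the bound on the gradient. So, by a finite net, any uniform upper bound on $\mathcal F$ over a compact family of ladders holds for all of them at once, with an error $2\ell^7$. By section 5.1 the same is then true around $n(s)$, with high probability.

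### 5.3 Evaluation of the bound

Define
$$
\Lambda(u)=1+\sum_ja_j\,\zeta'(\min(u,s_j)).
$$
Let $\Lambda_i=\Lambda$ on $[0,s_i]$, and
$$
\Lambda_i(u)=\Lambda(s_i)+Ya_i\big(\zeta'(u)-\zeta'(s_i)\big)\quad\text{on }[s_i,\rho].
$$
The weights we use will satisfy
$$
a_M\le C,\qquad\sum_{i<M}a_i\le C\ell,\qquad|\Lambda_i-\alpha|\le C\ell^2\ \text{ for all }i.\tag{16}
$$
Take $\Gamma_1=\mathrm{diag}(a_i\Lambda(s_i))$. Then $\Gamma=\mathrm{diag}(a_i\Lambda_i(\rho))$, and $\Gamma_0$ is positive definite because $Z$ has entries $O(\ell)$. Put $P=\Gamma_0^{-1}-\Gamma_1^{-1}$.

*The case $\delta=0$.* Let $\xi_i$ be a Brownian motion at the times $\zeta'(s_i)$, with its law tilted by $\exp\frac12\sum a_i\xi_i^2/\Lambda(s_i)$. The normalization of the tilt is $(\det\Gamma_1/\det\Gamma_0)^{1/2}$, and $P$ is the tilted covariance of the variables $\xi_i/\Lambda(s_i)$.

We integrate the increments starting from the last one, with $s_0=0$. At step $j$ the coefficient of $\xi_j^2/2$ is $\sum_{i\ge j}a_i/\Lambda(s_j)$, and the integration produces the factor $(\Lambda(s_j)/\Lambda(s_{j-1}))^{1/2}$. Under the tilted law, $\xi_j/\Lambda(s_j)$ has independent increments, of variance
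$$
\frac{\zeta'(s_j)-\zeta'(s_{j-1})}{\Lambda(s_j)\Lambda(s_{j-1})}=\int_{s_{j-1}}^{s_j}\frac{\alpha^2}{\Lambda^2}.
$$
Hence
$$
\log\frac{\det\Gamma_1}{\det\Gamma_0}=\log\Lambda(\rho)=\sum_ia_i\int_0^{s_i}\frac{\alpha^2}{\Lambda},\qquad P_{ij}=\int_0^{s_i}\frac{\alpha^2}{\Lambda^2}=s_i+O(\ell^3)\quad(i\le j).
$$
The term with $1/Y$ in $2F$ equals $\sum_ia_i\int_{s_i}^\rho\alpha^2/\Lambda_i$. Since $\theta'=u\zeta''$, the remaining terms add up to $\sum_ia_i\int_0^\rho\Lambda_i$ after an integration by parts. We arrive at
$$
\mathcal F(0)=\frac12\sum_ia_i\int_0^\rho\frac{(\Lambda_i-\alpha)^2}{\Lambda_i}\,du .\tag{17}
$$

*The case $\delta\ne0$.* Let $\hat\Lambda=\mathrm{diag}(\Lambda(s_i))$ and $R=(I-Za\hat\Lambda^{-1})^{-1}$. Then $P=\hat\Lambda^{-1}RZ\hat\Lambda^{-1}$, and therefore
$$
dP=\hat\Lambda^{-1}R\,dZ\,R^{\mathsf T}\hat\Lambda^{-1}.
$$
The Neumann series gives $|(R-I)_{ik}|\le C\ell a_k$. The last row and column of $dZ$ vanish. By (16), replacing $R$ by $I$ thus changes the entries of $P$ by $O(\ell^2\max|\delta_{ij}|)=O(\ell^3)$. Consequently, for $i<j<M$,
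$$
P_{ij}-\pi_{ij}=-\delta_{ij}\Big(1-\frac{\alpha(s_i)}{\alpha(s_j)}\Big)+O(\ell^3+\delta_{ij}^2).\tag{18}
$$
The bracket equals $\nu(s_j-s_i)(1+O(\ell))$. By (14), the first term dominates the error $\delta_{ij}^2$ if $c_0$ is small.

Differentiating $F$ gives
$$
\frac{\partial F}{\partial\delta_{ij}}=a_ia_j\,\zeta''(\pi_{ij})\,(P_{ij}-\pi_{ij}).
$$
The leading term of (18) has the sign opposite to that of $\delta_{ij}$. Integrating along the segment from $0$ to $\delta$, we find
$$
\mathcal F(\delta)\le\mathcal F(0)+C\ell^3\sum_{i<j<M}a_ia_j|\delta_{ij}|\le\mathcal F(0)+C\ell^6 .\tag{19}
$$

We apply these formulas with two choices of the weights.

**Three vectors.** Take $M=3$, $\rho=2\ell$, $a_1=a_2=\ell$, $a_3=\nu$ and $Y=\nu/\ell$. All the $\Lambda_i$ equal $1+\nu u+O(\ell^2)$, so (16) holds. By (17) and (19), $\mathcal F\le C\ell^5$.

We improve this by adding a number $\kappa$ to the entries $(1,2)$ and $(2,1)$ of $\Gamma_1$. The matrix $\Gamma_0$ stays positive definite for $|\kappa|\le\ell/4$. At $\kappa=0$ we have $\partial_\kappa F=\pi_{12}-P_{12}$.

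The second derivative involves only the upper $2\times2$ blocks of the inverse matrices. In these blocks
$$
\Gamma_1^{-1}=O(1/\ell),\qquad\Gamma^{-1}-\Gamma_1^{-1}=O(1),\qquad\Gamma_0^{-1}-\Gamma_1^{-1}=O(\ell).
$$
As $1/Y=O(\ell)$, we get $|\partial_\kappa^2F|\le C$. Choosing $\kappa=-c(\pi_{12}-P_{12})$ therefore gives $\mathcal F\le C\ell^5-c(\pi_{12}-P_{12})^2$.

By (18), there is a constant $K$ such that, with high probability, all these ladders satisfy
$$
(s_2-s_1)|\delta_{12}|\ge K\ell^{5/2}\quad\Longrightarrow\quad\min_i\Psi(v_i)<-3\ell^5 .\tag{20}
$$
This is a quantitative form of the cost of violating ultrametricity, a cost first studied with replicas in [19].

**Many vectors.** Take $M=J$, $\rho=\ell$ and $s_j=j\Delta$. Choose the weights so that $\Lambda=\alpha$ at every $s_j$, that is,
$$
\sum_{i\ge j}a_i=\frac{\alpha(s_j)-\alpha(s_{j-1})}{\zeta'(s_j)-\zeta'(s_{j-1})} .
$$
Since $d\alpha/d\zeta'=\nu(1+u)^{-\nu-1}$, we have
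$$
a_J=\nu+O(\ell),\qquad a_j=\nu(\nu+1)\Delta\,(1+O(\ell))\quad(j<J).
$$
In particular the weights are positive. Take $Y=1/((\nu+1)\Delta)$, so that $Ya_j=\nu+O(\ell)$ for $j<J$. Then (16) holds, and moreover $|\Lambda-\alpha|\le C\Delta^2$.

In (17) the last vector contributes $O(\ell\Delta^4)$. The others have total weight $O(\ell)$ and contribute $O(\ell^6)$. Hence, with high probability, all these ladders satisfy
$$
\sum_{j=1}^Ja_j\Psi(v_j)\le C\ell^{6-4\epsilon}.\tag{21}
$$

### 5.4 The barrier

Let $C_1$ be a large constant. Define $\ell$ and $\eta$ by
$$
\tau=C_1\ell^{5-4\epsilon},\qquad\eta=\ell^{6-4\epsilon}\le\ell^5 .
$$
Suppose that some path from $n$ to $\{\sigma\cdot s=0\}$ satisfies $h\ge h(n)-\eta$ throughout.

Since $n\cdot s\to\sqrt{m_+}$, the path has an initial portion of the form $(n+w(u))/|n+w(u)|$, $0\le u\le1$, which ends when $|w|^2$ first equals $\ell$. Put $x=w(1)$. By homogeneity and (13),
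$$
\Psi(w(u))\ge\tfrac p2\big(h(n)-\tfrac2p\big)|w(u)|^2-2\eta .\tag{22}
$$
For $1\le j<J$, let $u_j$ be the last time at which $w(u)\cdot x=s_j=j\Delta$, and put $w_j=w(u_j)$. We claim that
$$
|w_i\cdot w_j-s_i|<\frac{K\ell^{5/2}}{s_j-s_i}\qquad(i<j<J).\tag{23}
$$

Call the right side $\delta_*$. The function $w_i\cdot w(u)-s_i$ is continuous and vanishes at $u=1$. If (23) fails, its modulus equals $\delta_*$ at some $u\in[u_j,1]$. At that time $s_j\le w(u)\cdot x\le\ell$.

Use (4) to lengthen $w_i$, $w(u)$ and $x$ to squared norm $2\ell$. Take the increments orthogonal to $n$, to the three vectors and to each other, with a loss in $\Psi$ smaller than $\eta$. The mutual overlaps are unchanged, so we obtain a three-vector ladder with heights $s_i$, $w(u)\cdot x$ and $2\ell$. Condition (14) holds because $\delta_*/\Delta=O(\ell^{2\epsilon})$. By (22), all three vectors have $\Psi\ge-3\eta\ge-3\ell^5$. This contradicts (20), and (23) follows.

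Now lengthen $w_1,\dots,w_{J-1}$ to squared norm $\ell$ in the same way, and take $v_J=x$. By (23),
$$
\max_i\sum_j|\delta_{ij}|\le\frac{2K\ell^{5/2}(1+\log J)}{\Delta}=O\big(\ell^{2\epsilon}\log(1/\ell)\big)\,\Delta .
$$
So (14) holds, and (21) applies. On the other hand, (22) and $h(n)\to2/p+\tau$ give
$$
\sum_ja_j\Psi(v_j)\ge c\tau\ell-C\eta=(cC_1-C)\,\ell^{6-4\epsilon}.
$$
For large $C_1$ this contradicts (21). Therefore, with high probability,
$$
W\ge\eta=(\tau/C_1)^{(6-4\epsilon)/(5-4\epsilon)} .
$$
Since $\epsilon$ is arbitrary and $\tau\sim q_Dt/p$, this proves (III). The argument shows in addition that the paths considered cannot leave a ball of radius $\sqrt\ell$ around $n$.

### 5.5 Lifetime at low temperature

Take $\eta=t^{6/5+\epsilon}$ with $\epsilon<1/20$. Let $\mathcal C$ be the connected component of $n$ in $\{h>h(n)-\eta\}$. By (III), the system must leave this well before its overlap with $s$ can vanish.

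Consider Langevin dynamics at a temperature $0<T\le t^2$, started from the quasi-stationary distribution in $\mathcal C$. Its mean exit time is the inverse of the lowest Dirichlet eigenvalue of the generator. We bound this eigenvalue with the test function $\min\{1,\,2(h-h(n)+\eta)/\eta\}$ on $\mathcal C$.

The gradient of this function is at most $C/\eta$, and is supported where $h\le h(n)-\eta/2$. The function equals one on a ball of radius $c\eta$ around $n$, on which $h\ge h(n)-\eta/4$. Up to a power of $N$, the Rayleigh quotient is thus at most $(c\eta)^{-N}e^{-N\eta/(4T)}$.

For small $t$ the mean exit time is therefore, with high probability, at least
$$
\exp\big(Nt^{6/5+\epsilon}/(5T)\big).
$$
By (I), the estimate $e^{NB/T}$ at the same pair of temperatures has $B\asymp t^{5/4}$. The ratio of the two logarithms diverges as $t\downarrow0$.

## 6 Conclusions

We have determined how the barrier of the Franz–Parisi potential opens at the dynamical transition. The inflection of the potential is not symmetric, because replica symmetry is broken on one side of it. In the mixed models considered here, at equal temperatures, this changes the amplitude by a function of $\lambda$ alone. In the pure model $\lambda=1/2$, the cubic term is absent on the broken side, and the exponent becomes $5/4$.

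At zero temperature the energy landscape of the pure model does not follow this exponent. The potential is lowered by states that have no cheap connection with the reference. A continuous path supplies points at all intermediate overlaps, and their presence removes the energy gain at leading order.

The exponent of $W$ is now confined between $1$ and $6/5$. The value $6/5$ comes from two features of the proof. The side branches of our ladders are treated as unconstrained, and (20) limits the number of rungs. Since each side branch is itself reached along a path, one may hope to iterate the argument. We conjecture that the true exponent is $1$.

It would also be interesting to extend the bound on the lifetime to $T=T'$, where the number of escape channels must be counted as well as their height.
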